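\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\floatname{algorithm}{Mechanism}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\ML}{\hat{\boldsymbol{\sigma}}_{\mathrm{ML}}}
\newcommand{\Md}{\mathcal{M}_{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Bin}{\mathrm{Binom}}

\begin{document}

\title{Differentially Private Exact Recovery in $h$-uniform Hypergraphs: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
This paper revisits the theorem of Zahedi Moghaddam and Nosratinia on exact recovery by the stability-based mechanism in the $h$-uniform stochastic block model under $(\epsilon,\delta)$-hyperedge differential privacy. We replace its proof by one exponential moment and one geometric series, without appealing to the non-private recovery threshold. The original theorem is stated for $n$ nodes in total, whereas its proof counts $n$ nodes per community. Under the latter convention we prove it with its hypotheses unchanged. Under the former we show that it is false for every $h\ge2$, and the same short argument proves a corrected version. In both cases our threshold is shown to be necessary and sufficient. The moment bound also gives recovery guarantees for the randomized response, Bayesian sampling, and exponential sampling mechanisms in a few lines each.
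\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{P}{ublishing} the communities of a network may disclose the connections from which they were computed. Differential privacy (DP)~\cite{DR} limits this disclosure, and one would like to know how much additional signal it demands. For hypergraphs this question was taken up by Zahedi Moghaddam and Nosratinia~\cite{MN}. Their main result concerns a mechanism that publishes the maximum likelihood (ML) estimate only after a noisy test of its stability.

Let $a$ and $b$ be the in-cluster and cross-cluster density parameters, and let $\delta=n^{-t}$. Theorem~1 of~\cite{MN} asserts that the mechanism is private, and recovers two equal communities exactly, when
\begin{subequations}\label{eq:MN}
\begin{align}
&\frac{2\epsilon}{t+1}\ge\log\frac ab\qquad\text{and}\label{eq:MNa}\\
&\mu\triangleq a+b-2\sqrt{\frac{(t+1)^2}{16\epsilon^2}\Big(\frac h{h-1}\Big)^{2h-2}+ab}\ \ge\ 2^{h-1}.\label{eq:MNb}
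\end{align}
\end{subequations}
This assertion has two readings. The model of~\cite{MN} has $n$ nodes, so each community has size $N=n/2$. The counts in its proof, Eqs.~(16) and~(19) there, are those of communities of size $N=n$. We treat both at once by setting
\begin{equation}\label{eq:K}
K\triangleq(n/N)^{h-1}=\begin{cases}2^{h-1}&\text{if }N=n/2,\\ 1&\text{if }N=n.\end{cases}
\end{equation}

\subsection{Contribution}

Define
\begin{equation}\label{eq:phi}
\phi(x)\triangleq a(1-e^{-x})+b(1-e^{x}),\qquad
J(\theta)\triangleq\max_{x\ge0}\,\{\phi(x)-\theta x\}.
\end{equation}
Our main contribution is a short proof that the stability-based mechanism achieves exact recovery when $J(Kt/(2\epsilon))>K$ (Theorem~\ref{thm:main}). The whole proof consists of Lemma~\ref{lem:dp}, Appendix~\ref{app:main}, and Lemma~\ref{lem:moment}. A separate argument shows that the mechanism still succeeds at equality and fails below it (Theorem~\ref{thm:sharp}). The consequences for the theorem of~\cite{MN} are as follows.
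\begin{itemize}
\item For $N=n$, it holds under exactly the hypotheses~\eqref{eq:MN} (Corollary~\ref{cor:MN}).
\item For $N=n/2$, it cannot be proved as stated, because it is false (Example~\ref{ex:false}). We prove it at every parameter value at which it is true. In particular, it holds once the right side of~\eqref{eq:MNb} is multiplied by $3/2$.
\end{itemize}
Under either reading, the privacy claim also needs a shift by one in the definition of the distance to instability. This shift has no effect on recovery (Remark~\ref{rem:shift}).

The proof in~\cite{MN} optimizes a Chernoff bound separately for each number of misplaced nodes, and must then estimate the resulting exponents. It also imports the non-private threshold of~\cite{KBG} and a summation estimate from~\cite{ABH}. We use the same Chernoff parameter for all competing partitions. The privacy threshold then factors out of the union bound, and what remains is dominated by a geometric series. This one estimate shows both that the ML estimate is correct and that it is stable. Since it does not involve the mechanism, it also yields the other guarantees in Table~\ref{tab:results}.

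\begin{table}[ht]
\centering
\caption{Recovery conditions proved in this paper. The first is necessary and sufficient; the others are sufficient.}
\label{tab:results}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c}
Mechanism&$\delta$&$\epsilon$&Condition\\\hline
Stability-based&$n^{-t}$&any positive constant&$J(Kt/(2\epsilon))\ge K$\\
Randomized response&$0$&$e^{-\epsilon}=\lambda\log n/\binom{n-1}{h-1}$&$(\sqrt{a+\lambda}-\sqrt{b+\lambda})^2>K$\\
Bayesian sampling&$0$&$\log(a/b)+o(1)$&$(\sqrt a-\sqrt b)^2>K$\\
Exponential sampling&$0$&any positive constant&$\phi(\min\{\epsilon,\frac12\log\frac ab\})>K$
\end{tabular}
\end{table}

\subsection{Related Works}

\subsubsection{Exact recovery in graphs}
The threshold for two equal communities is due to Abbe, Bandeira, and Hall~\cite{ABH} and to Mossel, Neeman, and Sly~\cite{MNS}. Our union bound over exchanged sets of nodes is the classical one of~\cite{ABH}. The gain of a factor $\sqrt{\log n}$ at the threshold itself is familiar from~\cite{MNS}. The closest precedent for Lemma~\ref{lem:moment} is Ye's analysis of an Ising model on a block model graph~\cite{Ye}. There the function $\phi$ appears, up to rescaling, in a first-moment bound for nearby labelings, while distant labelings are excluded by spectral concentration. Concentration of the posterior on the planted bisection is studied in~\cite{KW}.

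\subsubsection{Exact recovery in $h$-uniform hypergraphs}
Kim, Bandeira, and Goemans~\cite[Theorem~1]{KBG} proved, for $N=n/2$, that exact recovery is possible if $(\sqrt a-\sqrt b)^2>2^{h-1}$, and that every estimator fails with probability $1-o(1)$ if $(\sqrt a-\sqrt b)^2<2^{h-1}$. We use this result only in Remark~\ref{rem:sampling}. Our converse borrows from~\cite{ABH,KBG} the device of restricting attention to a small set of nodes in order to gain independence.

\subsubsection{Private community detection}
Releasing an answer after testing its stability goes back to~\cite{DL,TS}. Seif, Nguyen, Vullikanti, and Tandon~\cite{SNVT} applied all four mechanisms of Table~\ref{tab:results} to graphs, and~\cite{MN} extended their approach to hypergraphs. These are the closest earlier works. The idea of bounding stability from below by the gap between the two best bisections is taken from them. Later work on graphs includes semidefinite programming methods~\cite{Chen,NV}, near-linear time algorithms~\cite{CEKKL}, and node-level privacy~\cite{KZ}. We are not aware of an earlier determination of the exact threshold of the stability-based mechanism.

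\section{Problem Settings}

\subsection{$h$-HSBM and Exact Recovery}

Fix $h\ge2$ and $a>b>0$; the case $a=b$ is excluded by~\eqref{eq:MNb}. There are $2N$ nodes, with $N$ and $K$ as in~\eqref{eq:K}, and all limits are taken as $n\to\infty$. Let $\Sigma$ be the set of \emph{bisections}, that is, balanced $\pm1$ labelings identified up to a global sign. An $h$-set of nodes is \emph{in-cluster} for $\bs\in\Sigma$ if its labels agree, and \emph{cross-cluster} otherwise. Put
\[
D\triangleq\binom{n-1}{h-1},\qquad p=\frac{a\log n}{D},\qquad q=\frac{b\log n}{D}.
\]
In the $h$-uniform stochastic block model ($h$-HSBM), the true bisection $\bs^*$ is uniform on $\Sigma$. Given $\bs^*$, each $h$-set independently becomes a hyperedge of $H$, with probability $p$ if it is in-cluster and $q$ if it is not. All our estimates hold conditionally on $\bs^*$.

\begin{definition}
A mechanism $\mathcal M$ achieves exact recovery if $\Pr(\mathcal M(H)\ne\bs^*)=o(1)$.
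\end{definition}

Let $\Psi(H;\bs)$ be the set of hyperedges of $H$ that are cross-cluster for $\bs$. All bisections have the same number of cross-cluster $h$-sets. Hence, as a function of $\bs$,
\begin{equation}\label{eq:lik}
\Pr(H\mid\bs)\propto e^{-\epsilon_n|\Psi(H;\bs)|},\qquad
\epsilon_n\triangleq\log\frac{p(1-q)}{q(1-p)}>\log\frac ab.
\end{equation}
The ML estimate $\ML(H)$ therefore minimizes $|\Psi(H;\bs)|$ over $\Sigma$; ties are broken by any fixed rule. We write
\[
\Delta(\bs)\triangleq|\Psi(H;\bs)|-|\Psi(H;\bs^*)|,\qquad
Z_x\triangleq\sum_{\bs\ne\bs^*}e^{-x\Delta(\bs)}.
\]

The function $\phi$ is concave, with maximum $(\sqrt a-\sqrt b)^2$ at $x^*\triangleq\frac12\log(a/b)$. For $\theta\ge a-b$ we have $J(\theta)=0$. For $0\le\theta\le a-b$, the maximizer in~\eqref{eq:phi} solves $ae^{-x}-be^x=\theta$, which gives
\begin{equation}\label{eq:J}
J(\theta)=a+b-\sqrt{\theta^2+4ab}-\theta\log\frac{2a}{\theta+\sqrt{\theta^2+4ab}}.
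\end{equation}
In particular, $J$ is continuous.

\subsection{$(\epsilon,\delta)$-hyperedge Differential Privacy}

An \emph{edit} inserts or deletes one hyperedge. Two hypergraphs are \emph{neighbors} if they are one edit apart.

\begin{definition}
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-hyperedge DP if, for all neighbors $H,\tilde H$ and all $S\subseteq\Sigma$,
\[
\Pr(\mathcal M(H)\in S)\le e^\epsilon\Pr(\mathcal M(\tilde H)\in S)+\delta.
\]
If $\delta=0$, it is called $\epsilon$-hyperedge DP.
\end{definition}

\section{Differentially Private Community Detection on $h$-uniform Hypergraphs}

\subsection{Stability-based Mechanism}

\begin{definition}[Distance to instability]\label{def:d}
Let $d(H)$ be the largest $k\ge0$ such that $\ML(\tilde H)=\ML(H)$ for all $\tilde H$ within $k$ edits of $H$.
\end{definition}

Below, $\Lap(1/\epsilon)$ is an independent random variable with density $\frac\epsilon2e^{-\epsilon|z|}$.

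\begin{algorithm}[H]
\caption{$\Md(H)$}
\begin{algorithmic}[1]
\IF{$d(H)+\Lap(1/\epsilon)>\log(1/\delta)/\epsilon$}
\STATE output $\ML(H)$
\ELSE
\STATE output a uniformly random bisection
\ENDIF
\end{algorithmic}
\end{algorithm}

The next lemma is standard~\cite{TS,DR}. We include its proof for completeness.

\begin{lemma}\label{lem:dp}
For $\epsilon>0$ and $0<\delta\le1$, the mechanism $\Md$ is $(\epsilon,\delta)$-hyperedge DP.
\end{lemma}
\begin{proof}
Let $H,\tilde H$ be neighbors. If their ML estimates agree, then $|d(H)-d(\tilde H)|\le1$ by the triangle inequality. The densities of the two noisy distances then differ by a factor of at most $e^\epsilon$, and so do the output probabilities. If the estimates differ, then $d(H)=d(\tilde H)=0$. Each input then passes the test with probability $\delta/2$, so the two output laws differ by at most $\delta/2$ on any event.
\end{proof}

\begin{theorem}\label{thm:main}
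Fix $\epsilon,t>0$, and let $\delta=n^{-t}$ and $\theta=Kt/(2\epsilon)$. The mechanism $\Md$ is $(\epsilon,\delta)$-hyperedge DP, and it achieves exact recovery if
\[
J(\theta)>K.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}\label{cor:MN}
If~\eqref{eq:MNa} holds and $\mu\ge\frac32K$, then $\Md$ achieves exact recovery. In particular, for $N=n$ it does so under~\eqref{eq:MN}.
\end{corollary}
\begin{proof}
Take $x=x^*$ in~\eqref{eq:phi}. By~\eqref{eq:MNa} and $\mu\le(\sqrt a-\sqrt b)^2$,
\[
J(\theta)\ge(\sqrt a-\sqrt b)^2-\frac{Kt}{4\epsilon}\log\frac ab
\ge\mu-\frac{Kt}{2(t+1)}>K.
\]
For $N=n$ we have $K=1$, and~\eqref{eq:MNb} gives $\mu\ge2$.
\end{proof}

The next theorem shows that the short proof loses nothing except the boundary case, which it supplies. It is not used in the proofs above.

\begin{theorem}\label{thm:sharp}
In the setting of Theorem~\ref{thm:main}, exact recovery also holds if $J(\theta)=K$. If $J(\theta)<K$, then $\Pr(\Md(H)=\bs^*)=o(1)$.
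\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\begin{example}\label{ex:false}
Let $N=n/2$, $h=3$, $a=10$, $b=1$, $t=1$, and $\epsilon=5/2$. Both parts of~\eqref{eq:MN} hold, since $5/2>\log10$ and $\mu=11-\sqrt{40.81}>4$. However, $K=4$ and $\theta=0.8$, and~\eqref{eq:J} gives
\[
J(\theta)=11-\sqrt{40.64}-0.8\log\frac{20}{0.8+\sqrt{40.64}}=3.80\ldots<4.
\]
Thus $\Md$ fails with probability $1-o(1)$.
\end{example}

\begin{remark}
For $N=n/2$, such examples exist for all $h$, $t$, and $b$. Define $a>b$ by $(\sqrt a-\sqrt b)^2=K+\epsilon^{-3/2}$. As $\epsilon\to\infty$, the ratio $a/b$ tends to a finite limit greater than $1$, and
\[
\mu=K+\epsilon^{-3/2}-O(\epsilon^{-2}),\qquad
J(\theta)=K+\epsilon^{-3/2}-\Theta(\epsilon^{-1}).
\]
For every sufficiently large $\epsilon$, therefore, \eqref{eq:MN} holds while $J(\theta)<K$.
\end{remark}

\begin{remark}\label{rem:shift}
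Definition~\ref{def:d} agrees with~\cite{SNVT}, whereas~\cite{MN} uses $d(H)+1$. With that choice and large $n$, an input with $d(H)=0$ passes the test with probability $e^\epsilon\delta/2$. A neighbor with a different ML estimate outputs $\ML(H)$ with probability at most $1/|\Sigma|$, so privacy fails when $\epsilon>\log2$. Our proofs of recovery and of failure are unaffected by a constant shift in $d$, and hold under both definitions.
\end{remark}

\subsection{Randomized Response Mechanism}

The mechanism $\mathcal M_{\mathrm{RR}}$ edits each $h$-set independently with probability $\nu=1/(e^\epsilon+1)$ and applies $\ML$ to the result. The following is Theorem~2 of~\cite{MN}, obtained here without the non-private threshold.

\begin{theorem}\label{thm:rr}
Let $e^{-\epsilon}=\lambda\log n/D$ for a constant $\lambda>0$. Then $\mathcal M_{\mathrm{RR}}$ is $\epsilon$-hyperedge DP, and it achieves exact recovery if $(\sqrt{a+\lambda}-\sqrt{b+\lambda})^2>K$.
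\end{theorem}
\begin{proof}
See Appendix~\ref{app:other}.
\end{proof}

\subsection{Sampling-based Mechanisms}

The exponential mechanism~\cite{MT}, denoted $\mathcal M_{\mathrm{Expo}}$, outputs $\bs\in\Sigma$ with probability proportional to $e^{-\epsilon|\Psi(H;\bs)|}$. The Bayesian mechanism $\mathcal M_{\mathrm{Bayes}}$ samples from the posterior. By~\eqref{eq:lik}, it is the exponential mechanism with parameter $\epsilon_n=\log(a/b)+o(1)$.

\begin{theorem}\label{thm:samp}
The mechanism $\mathcal M_{\mathrm{Expo}}$ is $\epsilon$-hyperedge DP, and it achieves exact recovery if $\phi(\min\{\epsilon,x^*\})>K$. The mechanism $\mathcal M_{\mathrm{Bayes}}$ is $\epsilon_n$-hyperedge DP, and it achieves exact recovery if $(\sqrt a-\sqrt b)^2>K$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:other}.
\end{proof}

\begin{remark}\label{rem:sampling}
Theorems~3 and~4 of~\cite{MN} give the conditions $(a-b)^2/a>2^{h-1}$ and $\epsilon(a-b)>2^{h-1}$ for Bayesian and exponential sampling, respectively. Neither is sufficient for $N=n/2$. Both hold at $h=3$, $a=8$, $b=1$, $\epsilon=1$, where $(\sqrt a-\sqrt b)^2<4$ and even non-private recovery is impossible by~\cite{KBG}.
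\end{remark}

\section{Conclusion}

A single bound on $\E Z_x$ proves recovery guarantees for all four mechanisms. For the stability-based mechanism it reaches the exact threshold, $J(Kt/(2\epsilon))=K$. This proves the main theorem of~\cite{MN} for communities of size $n$, and corrects it for communities of size $n/2$. Our converse concerns this particular mechanism; we do not claim a lower bound for all private estimators.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Privacy is Lemma~\ref{lem:dp}. For recovery, let
\[
T\triangleq\frac{\log(1/\delta)}{\epsilon}=\frac{2\theta}K\log n,\qquad
g\triangleq\min_{\bs\ne\bs^*}\Delta(\bs).
\]
An edit changes each $\Delta(\bs)$ by at most one. If $g\ge1$, then $\bs^*$ remains the unique minimizer of $|\Psi|$ after at most $g-1$ edits, so $\ML(H)=\bs^*$ and $d(H)\ge g-1$. Hence, for any $C>0$, the output is $\bs^*$ whenever $g>T+C+1$ and $\Lap(1/\epsilon)\ge-C$. This gives
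\begin{equation}\label{eq:err}
\Pr(\Md(H)\ne\bs^*)\le\Pr(g\le T+C+1)+\tfrac12e^{-\epsilon C}.
\end{equation}
Choose $x>0$ with $\phi(x)-\theta x>K$. Since $Z_x\ge e^{-xg}$, Markov's inequality and Lemma~\ref{lem:moment} give, for fixed $C$,
\[
\Pr(g\le T+C+1)\le e^{x(T+C+1)}\,\E Z_x\le n^{2-2(\phi(x)-\theta x)/K+o(1)}=o(1).
\]
Let $n\to\infty$ and then $C\to\infty$ in~\eqref{eq:err}.\qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We keep $T$ and $g$ from Appendix~\ref{app:main}, and $s$ and $m$ from the proof of Lemma~\ref{lem:moment}.

\subsection{The Case $J(\theta)=K$}

Let $x$ attain the maximum in~\eqref{eq:phi}. Then $x>0$, $r\triangleq\phi(x)/K=1+x\theta/K>1$, and $e^{xT}=n^{2r-2}$. By~\eqref{eq:err}, it suffices to show that $\Pr(g\le T+C+1)=o(1)$ for each fixed $C$. By Markov's inequality and the last assertion of Lemma~\ref{lem:moment}, the bisections with $s\ge2$ contribute at most $n^{2r-2}\,n^{4-4r+o(1)}=o(1)$.

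For $s=1$ we have $m=2\binom{N-1}{h-1}=(2/K+O(1/n))D$. So~\eqref{eq:mgf} gives $M\triangleq\E e^{-x\Delta(\bs)}=O(n^{-2r})$. Let $Q$ be the probability measure with density $e^{-x\Delta(\bs)}/M$ relative to the law of $H$. Under $Q$, the variable $\Delta(\bs)$ is again a difference of independent binomials. The first is $\Bin(m,pe^{-x}/(1-p+pe^{-x}))$, whose variance is $\Theta(\log n)$. A binomial of variance $v$ has all point masses $O(v^{-1/2})$, so $Q(\Delta(\bs)=k)=O(1/\sqrt{\log n})$ uniformly in $k$. Therefore
\[
\Pr(\Delta(\bs)\le T+C+1)=M\sum_{k\le T+C+1}e^{xk}\,Q(\Delta(\bs)=k)
=O\Big(\frac{n^{-2}}{\sqrt{\log n}}\Big).
\]
A union bound over the $N^2$ bisections with $s=1$ finishes this case.

\subsection{The Case $J(\theta)<K$}

We find two nodes whose exchange costs much less than $T$. Since $J$ is continuous and vanishes on $[a-b,\infty)$, we can choose $0<\theta'<\min\{\theta,a-b\}$ with $J(\theta')<K$. Let $x>0$ solve $ae^{-x}-be^x=\theta'$.

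Fix a set $U$ containing $\lfloor N/\log^2n\rfloor$ nodes of each community. For $u\in U$, consider the hyperedges that meet $U$ exactly in $u$. Let $X_u$ count those whose other nodes all lie in the community of $u$. Let $Y_u$ count those whose other nodes all lie in the opposite community. All these variables are independent, with $X_u\sim\Bin(L,p)$ and $Y_u\sim\Bin(L,q)$, where $L=\binom{N-|U|/2}{h-1}=(1+o(1))D/K$.

For constants $c,y>0$, if $L\rho=(c+o(1))\log n$ and $k=(y+o(1))\log n$, then Stirling's formula gives
\[
\binom Lk\rho^k(1-\rho)^{L-k}=n^{-(c-y+y\log(y/c))+o(1)}.
\]
Apply this to the events $X_u=\lfloor ae^{-x}(\log n)/K\rfloor$ and $Y_u=\lceil be^{x}(\log n)/K\rceil$. The two rates add up to $(\phi(x)-\theta'x)/K$, so
\[
\Pr\Big(X_u-Y_u\le\frac{\theta'}K\log n\Big)\ge n^{-J(\theta')/K-o(1)}.
\]
Each community provides $n^{1-o(1)}$ independent trials, and $J(\theta')<K$. With probability $1-o(1)$, each therefore contains a node of $U$ for which this event occurs. Let $u$ and $v$ be the first such nodes in the two communities.

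The choice of $u,v$ is independent of the $h$-sets that meet $U$ at least twice. Given $u,v$, the expected number of hyperedges of this kind that contain $u$ or $v$ is at most $2|U|\binom{2N-2}{h-2}p=O(1/\log n)$. With probability $1-o(1)$ there are none. The bisection $\bs$ obtained by exchanging $u$ and $v$ then satisfies
\[
\Delta(\bs)=(X_u-Y_u)+(X_v-Y_v)\le(\theta'/\theta)\,T.
\]

Suppose that this holds and that $\ML(H)=\bs^*$, so that $\Delta(\bs)\ge0$. Write $\Delta(\bs)=X-Y$ as in the proof of Lemma~\ref{lem:moment}. Deleting any of the $X$ hyperedges of the first class lowers $\Delta(\bs)$ by one. So does inserting any of the $m-Y$ absent $h$-sets of the second class. There are thus $m+\Delta(\bs)$ such edits, and after $\Delta(\bs)+1$ of them $\bs$ has strictly larger likelihood than $\bs^*$. Hence $d(H)\le(\theta'/\theta)T$, and the test is passed with probability at most $\frac12e^{-\epsilon(1-\theta'/\theta)T}=o(1)$.

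If instead $\ML(H)\ne\bs^*$, passing the test gives a wrong answer. Finally, a uniformly random bisection is correct with probability $1/|\Sigma|=o(1)$.\qed

\section{Proofs of Theorems~\ref{thm:rr} and~\ref{thm:samp}}\label{app:other}

\begin{proof}[Proof of Theorem~\ref{thm:rr}]
One edit of the input changes the probability of any perturbed hypergraph by a factor of at most $(1-\nu)/\nu=e^\epsilon$, which proves privacy. The perturbed hypergraph is an $h$-HSBM with parameters $a+\lambda+o(1)$ and $b+\lambda+o(1)$. An error of $\ML$ on it forces $Z_x\ge1$ for every $x>0$. Apply Markov's inequality and Lemma~\ref{lem:moment} to this hypergraph, with $x=\frac12\log\frac{a+\lambda}{b+\lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samp}]
Let $\gamma\in\{\epsilon,\epsilon_n\}$ be the sampling parameter. Inserting a hyperedge multiplies each weight $e^{-\gamma|\Psi(H;\bs)|}$, and hence also their sum, by a factor in $[e^{-\gamma},1]$. Each output probability thus changes by a factor in $[e^{-\gamma},e^\gamma]$, which proves privacy.

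Given $H$, the error probability is $Z_\gamma/(1+Z_\gamma)$. This is at most $Z_x$ for any $0<x\le\gamma$: either $Z_x\ge1$, or $\Delta(\bs)>0$ for all $\bs\ne\bs^*$ and so $Z_\gamma\le Z_x$. Apply Lemma~\ref{lem:moment}, with $x=\min\{\epsilon,x^*\}$ for $\mathcal M_{\mathrm{Expo}}$ and $x=x^*$ for $\mathcal M_{\mathrm{Bayes}}$.
\end{proof}

\section{Auxiliary Lemma}

\begin{lemma}\label{lem:moment}
Fix $x>0$ with $r\triangleq\phi(x)/K>1$. Then
\[
\E Z_x\le n^{2-2r+o(1)}.
\]
The same bound holds if the model parameters are $a+o(1)$ and $b+o(1)$. The bisections that are not obtained from $\bs^*$ by exchanging a single pair of nodes contribute at most $n^{4-4r+o(1)}$ to $\E Z_x$.
\end{lemma}

\begin{proof}
Each $\bs\ne\bs^*$ arises from $\bs^*$ by moving $s$ nodes out of each community, where $1\le s\le N/2$. For a given $s$ there are at most $\binom Ns^2\le(eN/s)^{2s}$ such bisections.

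Only two classes of $h$-sets affect $\Delta(\bs)$: those that are in-cluster for $\bs^*$ but not for $\bs$, and those that are in-cluster for $\bs$ but not for $\bs^*$. The classes have the same size $m$, because both labelings are balanced. The first contains every $h$-set made of one moved node and $h-1$ unmoved nodes of the same true community, so $m\ge2s\binom{N-s}{h-1}$.

Thus $\Delta(\bs)=X-Y$ with independent $X\sim\Bin(m,p)$ and $Y\sim\Bin(m,q)$. By $1+z\le e^z$,
\begin{equation}\label{eq:mgf}
\E e^{-x\Delta(\bs)}=\big(1+p(e^{-x}-1)\big)^m\big(1+q(e^{x}-1)\big)^m\le n^{-m\phi(x)/D}.
\end{equation}
Summing over $\bs$ gives
\[
\E Z_x\le\sum_{1\le s\le N/2}\Big(\frac{eN}{s}\,n^{-r_s}\Big)^{2s},\qquad
r_s\triangleq\frac{\phi(x)}{D}\binom{N-s}{h-1}=r\Big(1-\frac sN\Big)^{h-1}+o(1),
\]
where the $o(1)$ is uniform in $s$. Changing $a$ and $b$ by $o(1)$ affects only this error term.

For $s\le N/\log n$, the base $(eN/s)n^{-r_s}$ is at most $n^{1-r+o(1)}$, uniformly in $s$. These terms are dominated by a geometric series whose sum is $n^{2-2r+o(1)}$, or $n^{4-4r+o(1)}$ without its first term. For $N/\log n<s\le N/2$, the base is at most $e(\log n)\,n^{-2^{1-h}r+o(1)}$, which is below $1/2$ for large $n$. These terms total $O(4^{-N/\log n})$, which is smaller than any fixed power of $n$.
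\end{proof}

\begin{thebibliography}{99}

\bibitem{DR}
C.~Dwork and A.~Roth, ``The algorithmic foundations of differential privacy,'' \emph{Foundations and Trends in Theoretical Computer Science}, vol.~9, no.~3--4, pp.~211--407, 2014.

\bibitem{MN}
J.~Zahedi Moghaddam and A.~Nosratinia, ``Differentially private community detection in $h$-uniform hypergraphs,'' arXiv:2512.12031, 2025.

\bibitem{KBG}
C.~Kim, A.~S. Bandeira, and M.~X. Goemans, ``Stochastic block model for hypergraphs: Statistical limits and a semidefinite programming approach,'' arXiv:1807.02884, 2018.

\bibitem{ABH}
E.~Abbe, A.~S. Bandeira, and G.~Hall, ``Exact recovery in the stochastic block model,'' \emph{IEEE Transactions on Information Theory}, vol.~62, no.~1, pp.~471--487, 2016.

\bibitem{MNS}
E.~Mossel, J.~Neeman, and A.~Sly, ``Consistency thresholds for the planted bisection model,'' in \emph{ACM Symposium on Theory of Computing}, 2015, pp.~69--75.

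\bibitem{Ye}
M.~Ye, ``Exact recovery and sharp thresholds of stochastic Ising block model,'' arXiv:2004.05944, 2020.

\bibitem{KW}
B.~J.~K. Kleijn and J.~van Waaij, ``Asymptotic uncertainty quantification for communities in sparse planted bi-section models,'' arXiv:1810.09533, 2018.

\bibitem{DL}
C.~Dwork and J.~Lei, ``Differential privacy and robust statistics,'' in \emph{ACM Symposium on Theory of Computing}, 2009.

\bibitem{TS}
A.~G. Thakurta and A.~Smith, ``Differentially private feature selection via stability arguments, and the robustness of the Lasso,'' in \emph{Conference on Learning Theory}, 2013.

\bibitem{SNVT}
M.~Seif, D.~Nguyen, A.~Vullikanti, and R.~Tandon, ``Differentially private community detection for stochastic block models,'' in \emph{International Conference on Machine Learning}, 2022, pp.~15858--15894; arXiv:2202.00636.

\bibitem{Chen}
H.~Chen, V.~Cohen-Addad, T.~d'Orsi, A.~Epasto, J.~Imola, D.~Steurer, and S.~Tiegel, ``Private estimation algorithms for stochastic block models and mixture models,'' arXiv:2301.04822, 2023.

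\bibitem{NV}
D.~Nguyen and A.~Vullikanti, ``Differentially private exact recovery for stochastic block models,'' in \emph{International Conference on Machine Learning}, 2024.

\bibitem{CEKKL}
V.~Cohen-Addad, A.~Epasto, H.~Kaplan, H.~Koml\'os, and S.~Lattanzi, ``An efficient private algorithm for community detection,'' arXiv:2606.14540, 2026.

\bibitem{KZ}
O.~Klopp and I.~Zadik, ``Node-private community detection in stochastic block models,'' arXiv:2604.09078, 2026.

\bibitem{MT}
F.~McSherry and K.~Talwar, ``Mechanism design via differential privacy,'' in \emph{IEEE Symposium on Foundations of Computer Science}, 2007.

\end{thebibliography}
\end{document}
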